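# Finite-Time Consensus and Constrained Optimization over Anonymous Directed Graphs of Diameter $D$ Take $n^{1-\Theta(2^{-D})}$ Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how many communication rounds are needed for average consensus, and for constrained convex optimization, over an unknown strongly connected directed graph. The agents are deterministic and anonymous. They broadcast, and they know only their out-degree, a bound $n$ on the network size and a bound $D$ on the diameter. Two results are established: (i) the exact average can be computed in $O(n^{1-2^{-D-4}}D^4\log^3 n)$ rounds, and (ii) for $D\ge5$, every algorithm needs $\Omega(n^{1-2^{-D+4}}/D)$ rounds to reach even constant accuracy, whatever its memory and message size. For every fixed diameter, the first result improves the linear bounds in the literature by a polynomial factor. The second shows that a diameter of $\log\log n+O(1)$ already forces almost linear time. The same bounds hold for distributed optimization with local constraints.

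*Keywords:* Distributed optimization, directed graphs, finite-time consensus, anonymous networks, distributed synthesis, lower bounds.

## I. Introduction

Let a set of agents communicate over a strongly connected directed graph $\mathcal G(\mathcal V,\mathcal E)$ in order to solve

$$\operatorname*{minimize}_{x\in\mathbb R^p}\ \sum_{i\in\mathcal V}f_i(x)\quad\text{subject to}\quad x\in\bigcap_{i\in\mathcal V}\mathcal X_i. \tag{1}$$

The convex function $f_i$ and the convex set $\mathcal X_i$, which includes any local linear constraints, are known only to agent $i$.

The DC-DistADMM algorithm of Khatana and Salapaka [1] reduces (1) to repeated averaging. Each average is computed by push-sum [2] and stopped by the test of [3]. An agent needs no identifier and no knowledge of the topology beyond its out-degree and a diameter bound, which makes the method amenable to *distributed synthesis*. The communication cost of $k$ iterations is $O(k\log k)$, but the constant, inherited from [4], is only bounded by an exponential function of $n$. The question addressed here is how the cost must depend on the network when the agents have so little information. In particular, does a small diameter make fast averaging possible?

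Existing finite-time methods take a linear number of rounds. Minimal-polynomial methods [5], [6], applied to ADMM in [7], recover the average from about $2n$ iterates. A second line of work uses the *views* of anonymous agents [8], [9]. Without out-degrees, broadcasting agents cannot compute the average [10]. With them, it can be computed in $O(n)$ rounds [11], [12]. Di Luna and Viglietta [13] recently obtained the exact, linear, worst-case time for counting in directed dynamic networks with leaders. These view-based methods use a round in which the partition of the agents by their views does not change. Such a round may come only after $\Theta(n)$ steps even at diameter two, for instance in a bidirectional path with an added universal neighbor.

The linear lower bounds of [13], [14] concern counting or distinguishing views with no restriction on the diameter. A view depth of $O(D\log(2n/D))$ suffices in [15], where the links are bidirectional and have port numbers. The constant-diameter lower bounds of [16] rely on limited bandwidth. To the author's knowledge, for averaging in the model considered here, neither a sublinear upper bound nor a polynomial lower bound has been published for general fixed diameter.

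The contributions of the article are as follows.

1. The exact frequencies of the inputs are determined by the view of any one agent after $O(n^{1-2^{-D-4}}D^4\log^3n)$ rounds (Theorem 1). This can be long before the partition stabilizes.
2. Constant accuracy requires $\Omega(n^{1-2^{-D+4}}/D)$ rounds (Theorem 2). This covers every deterministic anonymous broadcast method, linear or not, including DC-DistADMM with equal-neighbor weights.
3. The round complexity of (1) obeys the same bounds (Corollary 1). Its exponent is thereby determined up to a shift of $D$ by an absolute constant.

Section II states the model. Section III presents the protocol and the supporting lemmas, Section IV the main results, and Section V concluding remarks. The proofs are in the Appendix.

## II. Definitions, Problem Formulation and Assumptions

### A. Definitions, Notations and Assumptions

**Definition 1 (Network).** A network is a strongly connected directed graph with at least two nodes, without loops or parallel edges, together with an input at each node. For $1\le D\le n$, $\mathfrak N(n,D)$ is the class of networks with at most $n$ nodes and diameter at most $D$. The out-degree of $u$ is $\deg(u)$.

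**Assumption 1.** All agents run the same deterministic algorithm. Initially an agent knows $n$, $D$, its input and its out-degree. In each round it sends one message to all its out-neighbors and receives the multiset of messages sent by its in-neighbors. Message size and local computation are unrestricted.

**Definition 2 (View).** Let $\operatorname{view}_0(v)$ be the input and the out-degree of $v$. Let $\operatorname{view}_{t+1}(v)$ consist of $\operatorname{view}_t(v)$ and the multiset $\{\operatorname{view}_t(u):u\to v\}$.

**Definition 3 (Class).** A *$t$-class* is a maximal set of nodes with equal $\operatorname{view}_t$. A function on the nodes is *$t$-measurable* if it is constant on every $t$-class.

The random walk kernel is $P(u,v)=1/\deg(u)$ for $u\to v$. Measures on the nodes are row vectors, $\langle p,\psi\rangle=\sum_vp(v)\psi(v)$, and $|p|=\langle p,1\rangle$. Logarithms are to base 2.

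### B. Problem Formulation

Let $T_\varepsilon(n,D)$ be the least number of rounds in which every agent can output the average to within $\varepsilon$, on every network in $\mathfrak N(n,D)$ with inputs in $[0,1]$. Let $T_{\rm freq}(n,D)$ be the least number of rounds in which, for arbitrary inputs, every agent can output the fraction of agents holding each input. Clearly $T_\varepsilon\le T_{\rm freq}$ for all $\varepsilon\ge0$.

## III. The Proposed Finite-Time Protocol

> **Algorithm 1** (at agent $v$, with horizon $T$)
>
> 1. Exchange views for $T+D$ rounds.
> 2. Find a network in $\mathfrak N(n,D)$ in which some node has the view $\operatorname{view}_{T+D}(v)$.
> 3. Output the input frequencies of that network.

The search in Step 2 is finite, because every input occurs in the view. The task is to show that for a sublinear $T$ all candidates give the same answer.

### A. Conservation between Indistinguishable Networks

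Let $\mathcal G,\mathcal G'\in\mathfrak N(n,D)$ contain nodes with equal $\operatorname{view}_{T+D}$. Classes are formed in the disjoint union $\mathcal H=\mathcal G\sqcup\mathcal G'$, which has at most $N:=2n$ nodes. Let $r_t(v)$ be the fraction of the $t$-class of $v$ that lies in $\mathcal G'$, and let $M_t=\max_v r_t(v)$. If $r_0$ is constant, the two networks have the same input frequencies.

**Lemma 1.** *The following hold.*

*(a) For $t\le T$, every $t$-class meets both $\mathcal G$ and $\mathcal G'$.*

*(b) If $p$ is $t$-measurable, then $pP$ is $(t+1)$-measurable and*
$$\langle p,r_t\rangle=\langle p,r_{t'}\rangle=\langle pP,r_{t'}\rangle\quad\text{for all }t'>t. \tag{2}$$

*(c) $M_t$ is nondecreasing. If $r_0$ is not constant and $t+D\le T$, then $M_{t+D}>M_t$, and some $t$-class splits into several $(t+1)$-classes.*

*Proof.* See Appendix A.

Identity (2) is a form of the flow equations of [11]–[13], and an extremal-ratio argument similar to (c) appears in [13].

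### B. Escape from a Slowly Growing Set

Set
$$\Lambda=\lceil16D\log N\rceil,\quad \kappa=8D\Lambda,\quad \omega=\lfloor n^{2^{-D-4}}/\kappa^2\rfloor,\quad \xi=2^{-\Lambda}DN^D\le N^{-14D}.$$
When $\omega\ge1$, also set
$$X=\kappa^2\omega,\quad L=X^{2^D}\le n^{1/16},\quad s=\omega L,\quad K=4L\Lambda. \tag{3}$$

**Lemma 2 (Escape).** *Let $\omega\ge1$, let $I=\{t_0,\dots,t_2\}$ consist of $2L$ consecutive integers, and let $n_t\ge0$ satisfy $\sum_{t\in I}n_t\le s$. There is $t_1$ with $t_0<t_1<t_2$, depending only on the numbers $n_t$, with the following property.*

*Let $W$ be a set of nodes of $\mathcal H$, each of which has a path of length at most $D$ to a node outside $W$. Let $\tau:W\to I$ assign level $t$ to at most $n_t$ nodes. Call a step $u\to v$ slow if $v\in W$ and $\tau(v)\le\tau(u)+1$. Run the random walk for as long as its steps are slow. Then each of the following has probability at most $\xi$:*

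*(a) started at a node of level $t_0$, the walk visits level $t_1$;*

*(b) started at a node of level $t_1$, it visits level $t_2$;*

*(c) started at a node of level $t_1$, it visits level $t_1$ more than $K$ times.*

*Proof.* See Appendix B.

## IV. Round Complexity Results

### A. Sublinear Upper Bound

**Theorem 1 (Exact consensus in sublinear time).** *For all $n\ge2$ and $1\le D\le n$, Algorithm 1 with a suitable horizon is correct, and*
$$T_{\rm freq}(n,D)=O\big(n^{1-2^{-D-4}}D^4\log^3n\big).$$

*Proof.* See Appendix C.

The idea is as follows. If the frequencies differ, $M_t$ must keep increasing. Small classes can realize only a few values of $r_t$, so for most of the time the maximum is attained by large classes, which rise by shedding small ones. Only $N\log N$ nodes can be shed in total, so there is a period in which the shed set grows slowly. Lemma 2 shows that a random walk cannot keep up with such a set, and this turns out to be incompatible with (2).

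### B. Lower Bound

**Theorem 2 (Lower bound for all algorithms).** *There is an absolute constant $c>0$ such that for $5\le D\le n$ and $0\le\varepsilon<1/14$,*
$$T_\varepsilon(n,D)\ge c\,n^{1-2^{-D+4}}/D.$$
*The bound holds for inputs in $\{0,1\}$, even if the agents know $|\mathcal V|$ exactly and one of them is a designated leader.*

*Proof.* See Appendix D.

**Corollary 1 (Round complexity of constrained optimization).** *Let the input of agent $i$ be a description of $(f_i,\mathcal X_i)$, and let (1) have a solution. Under Assumption 1, the agents can agree on an exact solution within the number of rounds in Theorem 1. For $D\ge5$, reaching distance less than $1/14$ from the solution requires the number of rounds in Theorem 2, already for scalar quadratics on $[0,1]$.*

*Proof.* The frequencies determine $|\mathcal V|^{-1}\sum_if_i$ and $\bigcap_i\mathcal X_i$, so all agents can select the same minimizer. For the lower bound, take $f_i(x)=(x-b_i)^2$ with $b_i\in\{0,1\}$. The minimizer is the average of the $b_i$. ∎

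**Remark 1.** Since $T_\varepsilon$ is nondecreasing in $D$, every $D\ge\log\log n+5$ requires $\Omega(n/\log\log n)$ rounds. In contrast, a bidirectional network with a leader needs only $O(D)$ rounds. There the agents learn their distance from the leader and pass their inputs and unit weights inward, each splitting equally among its neighbors in the next layer.

**Remark 2.** If only $D$ is known, as in [1], an agent can output in every round the frequencies of a smallest consistent network of diameter at most $D$. On a network in $\mathfrak N(n,D)$ this output is exact from the round given by Theorem 1 onward. The bound $n$ is needed only to halt.

**Remark 3.** A view has at most $n$ distinct sub-views of each depth, so the messages of Algorithm 1 have polynomial size in $n$ and the input lengths. No efficient implementation of Step 2 is claimed. Anonymity is essential to Theorem 2: with identifiers and unrestricted messages, $D$ rounds suffice.

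## V. Conclusion and Future Work

For anonymous agents that know their out-degrees, finite-time consensus and constrained optimization over directed graphs take $n^{1-\Theta(2^{-D})}$ rounds, up to polylogarithmic factors. A fixed diameter therefore gives a polynomial saving over linear time, and the exponent of that saving halves, in order of magnitude, with each additional hop. Three questions remain open: the exact exponent for each $D$, a computationally efficient protocol with the same round count, and the time needed to *halt* with an $\varepsilon$-accurate value when no bound on the network size is known.

## Appendix

### A. Proof of Lemma 1

(a) The view $\operatorname{view}_{T+D}(v)$ determines the set of values of $\operatorname{view}_T$ over all nodes having a path of length at most $D$ to $v$. These are all the nodes of the network of $v$.

(b) The value $(pP)(v)=\sum_{u\to v}p(u)/\deg(u)$ is determined by $\operatorname{view}_{t+1}(v)$. By measurability, and because no edge joins the two networks, all three quantities in (2) equal the mass that $p$ gives to $\mathcal G'$.

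(c) The value of $r_t$ on a class is an average of values of $r_{t+1}$, so $M_t$ is nondecreasing. Suppose $M_{t+D}=M_t$, and let $p$ be the indicator of a $t$-class attaining $M_t$. By (2), $\langle pP^j,M_t-r_{t+D}\rangle=0$ for $0\le j\le D$. The function $M_t-r_{t+D}$ is nonnegative, and by (a) the supports of these measures cover $\mathcal H$. Hence $r_{t+D}$ is constant, and so is $r_0$. Finally, if no $t$-class splits, then no class ever splits again, which gives $M_{t+D}=M_t$. ∎

### B. Proof of Lemma 2

For $1\le i\le D+1$ put
$$d_i=X^{2^{i-1}},\qquad \rho_i=\frac1{d_1\cdots d_{i-1}}=\frac X{d_i},\qquad \ell_i=\frac\kappa{\rho_i}=\frac{d_i}{\kappa\omega}.$$
The $\ell_i$ are integers with $D\le\ell_i\le L/\kappa$. Set $n_t=0$ outside $I$.

For a given starting node, let $o(u)$ and $o_t$ be the expected numbers of visits to node $u$ and to level $t$. From any node the walk stops within $D$ steps with probability at least $N^{-D}$, so $\sum_to_t\le DN^D$.

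*Claim.* Let $J$ be the lower or the upper half of $I$. There is $t_J\in J\setminus\{\min J\}$, depending only on the $n_t$, such that for every starting node, of level $\bar t$ say,
$$o_{t_J}\le\xi+|\{t\in J:t<\bar t\}|. \tag{4}$$

The claim implies the lemma. Let $t_1=t_J$ for the lower half. Then (a) is immediate. For (b), a walk from level $t_1$ to level $t_2$ must visit the level $t_J$ of the upper half. For (c), (4) gives $o_{t_1}\le2L$ from every start, so more than $4L$ visits occur with probability at most $1/2$. Applying this $\Lambda$ times gives the bound $2^{-\Lambda}\le\xi$.

*Choice of weights.* Let $B_0$ consist of the $\ell_{D+1}$ integers just below $J$, together with those $t'\in J$ for which
$$\sum_{t'-\ell_i<t\le t'+D}n_t>d_i/2\quad\text{for some }i\le D.$$
For fixed $i$, the left sides add up over $t'$ to at most $2\ell_is$. So at most $4\ell_is/d_i=4L/\kappa$ levels qualify for each $i$, and $|B_0|\le5DL/\kappa$.

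Obtain $B_{k+1}$ from $B_k$ by adding every $t'\in J$ such that, for some $i\le D+1$, more than a fraction $1-1/\Lambda$ of the integers in $(t'-\ell_i,t']$ lie in $B_k$. Every point of $B_{k+1}$ is then the right end of an interval, possibly a single point, in which $B_k$ has density above $1-1/\Lambda$. Choosing such intervals greedily from the right covers $B_{k+1}$ by disjoint intervals. Hence $|B_{k+1}|\le|B_k|/(1-1/\Lambda)$, and $|B_\Lambda|\le4|B_0|<L-1$. Choose $t_J\in J\setminus B_\Lambda$ other than $\min J$.

For $t\in J$, let $k(t)$ be the least $k\le\Lambda$ with $t\in B_k$, or $\Lambda+1$ if there is none. Put $a_t=2^{k(t)-\Lambda-1}$ if $t\in J$ and $k(t)\ge1$, and $a_t=0$ otherwise. Then $a_{t_J}=1$. If $k(t')\ge2$, then at least $\ell_i/\Lambda$ levels of $(t'-\ell_i,t']$ lie outside $B_{k(t')-2}$. Therefore
$$\sum_{t'-\ell_i<t\le t'}a_t\ge\frac{\ell_i}{2\Lambda}\,a_{t'}\qquad(k(t')\ge2,\ i\le D+1). \tag{5}$$

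*Counting drops.* A *drop through $t$* is a step from a level at least $t$ that either stops the walk or lands below level $t$. Let $x_t$ be the expected number of such drops. The walk can enter the levels at least $t$ only at its start or through level $t$. Thus
$$x_t\le o_t+\mathbf 1\{t<\bar t\}. \tag{6}$$

Let $u$ have level $t'\in J\setminus B_0$, and fix a path $u=u_0,\dots,u_j$ with $j\le D$ and $u_j\notin W$. Let $i$ be the least index in $\{1,\dots,j\}$ with $\deg(u_{i-1})>d_i$, or $i=D+1$ if there is none.

If $i=D+1$, then with probability at least $\rho_i$ the walk from $u$ follows the path until it stops. Otherwise, with probability at least $\rho_i$ it follows the path until it stops or reaches $u_{i-1}$. The next step is uniform over more than $d_i$ distinct nodes, and at most $d_i/2$ nodes have levels in $(t'-\ell_i,t'+D]$. So that step stops the walk or lands at a level at most $t'-\ell_i$ with probability at least $1/2$.

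In both cases, with probability at least $\rho_i/2$, a drop through every $t\in(t'-\ell_i,t']$ occurs within $D$ steps. Each drop is counted in this way by at most $D$ visits. With $S=\sum_{k(t)\ge2}a_to_t$, (5) and $\rho_i\ell_i=\kappa$ give
$$\sum_ta_tx_t\ge\frac{\kappa}{4D\Lambda}\,S=2S.$$
Levels with $k(t)=1$ have weight $2^{-\Lambda}$, so (6) gives $\sum_ta_tx_t\le S+\xi+|\{t\in J:t<\bar t\}|$. Since $o_{t_J}\le S$, (4) follows. ∎

### C. Proof of Theorem 1

It suffices to choose $T$ so that $r_0$ must be constant. Assume that $r_0$ is not constant.

If $\omega=0$, take $T=N+D$. Classes can split at fewer than $N$ times, which contradicts Lemma 1(c). Here $n^{2^{-D-4}}<\kappa^2=O(D^4\log^2n)$, so $T+D=O(n)$ is within the stated bound.

Let $\omega\ge1$, and put
$$R=64sK,\qquad E=\max\Big\{4s^4R\Lambda,\ \Big\lceil\frac{2N\log N}{\omega s}\Big\rceil\Big\},\qquad T=4sE.$$
By (3), $16s^5R\Lambda+4s+D\le X^6L^7\le L^{10}\le n^{5/8}$. Hence $T+D\le n^{5/8}+8N\log N/\omega$, which is within the stated bound. Also $2s^2\le2L^3\le N$.

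**Step 1: Choice of a time interval.** Divide $[0,T]$ into $E$ epochs of length $4s$. For an epoch, let $M^-$ and $M^+$ be the values of $M_t$ at its two ends, and let $\theta=M^+-M^-$. These values are distinct by Lemma 1(c) and have denominators at most $N$, so $\theta\ge N^{-2}$.

Call the epoch *regular* if $(M^+-R\theta,M^+]$ contains no fraction of $(0,1)$ with denominator at most $2s^2$. There are at most $2s^4$ such fractions. Fix one of them, $\sigma$. At most two epochs have $M^-\le\sigma\le M^+$. In any other epoch that $\sigma$ makes irregular,
$$N^{-2}\le M^--\sigma<(1-1/R)(M^+-\sigma).$$
Since $M_t$ is nondecreasing, this happens at most $2R\ln N$ times. So at most $2s^4R\Lambda\le E/2$ epochs are irregular.

In each $t$-class, designate one largest $(t+1)$-class as its *heir*. The remaining nodes are *shed at time $t$*. Let $n_t$ be their total number. The class of a node at least halves whenever the node is shed, so $\sum_tn_t\le N\log N$. This is the smaller-half count of [17].

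The first half of each regular epoch contains $\omega$ disjoint intervals of $2L$ integers. By the choice of $E$, one of these intervals, $I=\{t_0,\dots,t_2\}$, satisfies $\sum_{t\in I}n_t\le s$. Fix $I$ and its epoch, and let $t_1$ be given by Lemma 2. For $t$ in the epoch, put
$$\psi_t=M^+-r_t\in[0,1],\qquad\theta_1=8K\theta,\qquad\Delta=R\theta=8s\theta_1.$$
Identity (2) holds with $\psi$ in place of $r$. By regularity,
$$\psi_t\ge\Delta\quad\text{on every $t$-class with at most $2s^2$ nodes.} \tag{7}$$

**Step 2: High classes.** Call a $(t_1+1)$-class $C$ *high* if $\psi_{t_1+1}\le\theta_1$ on it. For $t_0\le t\le t_1+1$, let $C_t$ be the $t$-class containing $C$. For $t_1+1<t\le t_2+1$, let $C_t$ be the heir of $C_{t-1}$. By (7), $|C|>2s^2$, so $C$ is never shed during $I$. Hence $C_{t+1}$ is the heir of $C_t$ for all $t\in I$, and distinct high classes have disjoint sets $C_{t_0}$.

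Every class shed during $I$ has value at least $\Delta$ by (7). Consequently, for $t\in I$, if a $t$-class has value $\psi_t<\Delta$, then the value $\psi_{t+1}$ of its heir is no larger. This has two consequences:

- For every high $C$, $\psi_t\le\theta_1$ on $C_t$ when $t_1+1\le t\le t_2+1$.
- Following the heirs of a $t_0$-class attaining $M_{t_0}$ gives a high class $C^*$ with $\psi_t\le\theta$ on $C^*_t$ for all $t$.

Let $Y_t=\bigcup_CC_t$ and $W=Y_{t_0}\setminus Y_{t_2+1}$. Give the nodes of $Y_t\setminus Y_{t+1}$ the level $\tau=t$, and put $\tau=\infty$ on $Y_{t_2+1}$. Level $t$ has at most $n_t$ nodes, and $|W|\le s$. The set $Y_{t_2+1}$ meets both networks, so Lemma 2 applies to $W$.

By Lemma 1(c), some class is shed at time $t_0$. It meets both networks and is disjoint from $Y_{t_0+1}$. So every node has a path of length at most $D$ to a node outside $Y_{t_0+1}$.

Since $|W|\le s$, there is $t_3\in[t_2+1,t_2+1+s]$ such that no $t_3$-class inside $W$ splits at the next step. The time $t_3+1$ lies in the epoch. Write $\psi=\psi_{t_3+1}$. By (7), $\psi\ge\Delta$ on $W$.

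*Optional stopping in $W$.* Let $Z'(u,v)=P(u,v)\chi(u,v)$, where $\chi\in[0,1]$ vanishes unless $u,v\in W$ and depends only on the $t_3$-classes of $u$ and $v$. Let $p\ge0$ be $t_3$-measurable and supported on $W$. By Lemma 1(b) and the choice of $t_3$, $pZ'$ has the same properties. Moreover $pZ'^j\to0$. Iterating (2) gives
$$\langle p,\psi\rangle=\sum_{j\ge0}\langle pZ'^j(P-Z'),\psi\rangle. \tag{8}$$
In words, if a walk starts from $p$ and continues after each step with probability $\chi$, then the expected value of $\psi$ at its endpoint is $\langle p,\psi\rangle$. Expectations here and below are taken with unnormalized initial measures.

**Step 3: Weights on the high classes.** For $t\in I$ and high classes $C,C'$, let $A_t(C,C')$ be the constant value of $\mathbf 1_{C_t}P$ on $C'_{t+1}$. The matrices $A_t$ are nonnegative and entrywise nonincreasing in $t$, and their column sums are at most $N$. There are a nonzero row vector $\mu\ge0$ and numbers $\beta,\gamma$ with
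$$\mu A_{t_1}=\beta\mu-\gamma\mathbf 1_{C^*},\qquad\text{where }\beta=\gamma=1,\ \text{ or }\ \gamma=0\text{ and }1\le\beta\le N. \tag{9}$$
Indeed, if $A_{t_1}$ has spectral radius below one, take $\mu=\mathbf 1_{C^*}\sum_{j\ge0}A_{t_1}^j$. Otherwise take a left Perron vector.

Define the following measures on the nodes:
$$m_t=\sum_C\mu(C)\mathbf 1_{C_t},\qquad m=m_{t_0},\qquad e=\gamma\mathbf 1_{C^*_{t_0+1}},$$
$$g=m\mathbf 1_{\{\tau=t_0\}},\qquad f=m\mathbf 1_{\{\tau=t_1\}},\qquad b=(m_{t_1}P)\,\mathbf 1_{\mathcal H\setminus Y_{t_1+1}}.$$
By (9),
$$(m_{t_1+1}+f)P=\beta m_{t_1+1}-e\mathbf 1_{Y_{t_1+1}}+b. \tag{10}$$

If $\gamma=1$, comparing total masses in (10) gives $|b|\ge|C^*_{t_1+1}|\ge|e|/2$. So in both cases
$$\langle e,\psi\rangle\le\theta|e|\le2\theta|b|. \tag{11}$$

Start in a high class of largest weight and follow a path of length at most $D$ until it first leaves $Y_{t_1+1}$. By (9), the weight falls by a factor at most $N^2$ along each edge inside $Y_{t_1+1}$. The last edge contributes at least $1/N$ of its tail's weight to $b$. Hence
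$$0<|m|\le N^{2D+1}|b|. \tag{12}$$

The measure $b$ is $(t_1+1)$-measurable and supported outside the high classes, so $\langle b,\psi\rangle\ge\theta_1|b|$. Pairing (10) with $\psi$ and using (2) and $\beta\ge1$ gives $\langle b,\psi\rangle\le\langle f,\psi\rangle+\langle e,\psi\rangle$. With (11),
$$\langle f,\psi\rangle\ge(8K-2)\,\theta|b|. \tag{13}$$
The next two steps prove an upper bound that contradicts (13).

**Step 4: The measure $m$ as an occupation measure.** For $v\in Y_{t_0+1}$, put $t(v)=\min\{\tau(v)-1,t_1\}$. Then $v\in Y_{t(v)+1}$. Since $A_{t(v)}\ge A_{t_1}$, (9) shows that
$$\alpha(v):=\frac{(m-e)(v)}{(m_{t(v)}P)(v)}\in[0,1],\qquad\text{with }0/0:=0.$$
Consider the random walk in which a step $u\to v$ is *accepted* with probability $\alpha(v)$ if $v\in Y_{t_0+1}$ and $u\in Y_{t(v)}$, and is never accepted otherwise. At its first step that is not accepted, the walk is killed. Let $v_\dagger$ be the head of that step, and let $Z$ be the kernel of the accepted steps.

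By construction, $m=mZ+e+g$. Also $Z^j\to0$, because every node can reach the complement of $Y_{t_0+1}$. So $m=\sum_j(e+g)Z^j$ is the occupation measure of the walk started from $e+g$. Since $m$ is $t_0$-measurable, (2) gives
$$\mathbb E_{e+g}\,\psi(v_\dagger)=\langle m(P-Z),\psi\rangle=\langle e+g,\psi\rangle. \tag{14}$$

Every accepted step from a level below $t_1$ is slow. Apply (8) to the walk from $g$, stopped when it is killed or reaches level $t_1$. By Lemma 2(a) and $\psi\le1$,
$$\mathbb E_g[\psi(v_\dagger);\ \text{level $t_1$ is not visited}]\ge\langle g,\psi\rangle-\xi|g|.$$
Subtracting this from (14),
$$\mathbb E_{e+g}[\psi(v_\dagger);\ \text{level $t_1$ is visited}]\le\langle e,\psi\rangle+\xi|m|. \tag{15}$$

**Step 5: The walk started from $f$.** Stop this walk when it is killed, when it reaches level $t_2$, or when it makes an accepted step that is not slow. Call the last kind of step a *leap*. By (8), the expected value of $\psi$ at the endpoint is $\langle f,\psi\rangle$.

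A leap starts at a node $u$ of some level $t\in[t_1,t_2-1]$ and ends in $Y_{t+2}$. The measure $(\mathbf 1_{\{\tau=t\}}P)\mathbf 1_{Y_{t+2}}$ is $(t+2)$-measurable and has mass at most $s$. Since $\psi_{t+2}\le\theta_1$ on $Y_{t+2}$,
$$\sum_{v\in Y_{t+2}}P(u,v)\psi(v)\le s\theta_1.$$

Suppose that such a node $u$ has an edge into some $C_{t+2}$. Then every node of $C_{t+2}$ has an in-neighbor in the $(t+1)$-class of $u$. That class has at most $s$ nodes, all of out-degree $\deg(u)$, whereas $|C_{t+2}|>2s^2$ by (7). Hence $\deg(u)>2s$, and a step from $u$ leaves $W$ with probability above $1/2$. The stopped walk therefore makes at most two steps from such nodes in expectation. So leaps contribute at most
$$2s\theta_1|f|=\Delta|f|/4\le\langle f,\psi\rangle/4.$$

Killing only shortens trajectories. By Lemma 2(b) and (c), those that reach level $t_2$ by slow steps, or visit level $t_1$ more than $K$ times before stopping, contribute at most $2\xi|f|$. Thus
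$$\tfrac34\langle f,\psi\rangle\le2\xi|f|+\mathbb E_f[\psi(v_\dagger);\ \text{at most $K$ visits to level }t_1].$$

The measure $f$ is the occupation measure of level $t_1$ for the walk started from $e+g$. By the Markov property, the last expectation counts each trajectory of that walk once for each of its last $K$ visits to level $t_1$. It is therefore at most $K$ times the left side of (15). Using (11), (12) and $3\xi N^{2D+1}\le N^{-2}\le\theta$,
$$\tfrac34\langle f,\psi\rangle\le K\langle e,\psi\rangle+3K\xi|m|\le3K\theta|b|.$$
So $\langle f,\psi\rangle\le4K\theta|b|$. Since $\theta|b|>0$, this contradicts (13). Hence $r_0$ is constant. ∎

### D. Proof of Theorem 2

The notation of this appendix is independent of the preceding ones. Two networks are constructed that differ in the inputs of a large set of nodes. The set is attached at the far end of a structure along which distinguishing information travels slowly.

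**Parameters.** Let $m=4\lfloor n/(16D)\rfloor$. If $m<2^{10}$, the theorem holds for small $c$, because at least one round is needed. Otherwise put
$$h=\min\{D-4,\ \lfloor\log\log m\rfloor-1\},\qquad q=\lceil m^{2^{-h}}\rceil,\qquad a_i=2q^{2^{i-1}}\ (1\le i\le h),\qquad k=2a_1.$$
Then $2a_{i+1}=a_i^2$. Since $m^{2^{-h}}\ge4$, one has $q\le m^{1.2\cdot2^{-h}}$, and hence $a_h\le2m^{0.6}$. Therefore
$$8a_h\le m\le a_h^2,\qquad q\le\max\{16,\ 2m^{2^{4-D}}\}. \tag{16}$$

Nodes have types $0,\dots,h$. The *standard out-degree* is $2$ for type $0$, $a_i+1$ for type $i$ with $1\le i<h$, and $a_h$ for type $h$. There is also a hub $z$, with input $0$, that has an edge to every other node.

**A tube** has nodes $(i,j)$ of type $i$, for $0\le i\le h$ and $1\le j\le m$. It also has *spare* nodes $(i,j)$ of type $i$, for $1\le i\le h$ and $m<j\le m+2a_i$. Its edges are defined as follows.

1. $(i-1,j)\to(i,j)$ for $1\le i\le h$ and $j\le m$.
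2. $(0,j-k)\to(0,j)$ for $k<j\le m$.
3. $(i,j+l)\to(0,j)$ for $1\le i\le h$, $j\le m$ and $0\le l<a_i$.
4. $(0,m-k+l)\to(1,m+l)$ for $1\le l\le k$. For $1\le i<h$, the $a_i^2$ spare nodes of type $i+1$ are divided into $a_i$ groups of size $a_i$. Each node $(i,j)$ with $j>m+a_i$ points to all nodes of one group, a different group for each $j$.
5. For each $j\le m$, the edge $(h,j)\to(0,j)$ is removed. The edges $(h,j)\to z$ and $(h,m+a_h+\lceil j/a_h\rceil)\to(0,j)$ are added. The tail of the latter exists by (16).
6. Each spare node is given further edges to nodes $(0,j)$ with $j\le m/4$, without repetition, until its out-degree is standard. There are enough such nodes by (16).

**A reservoir** has nodes $(i,j)'$ of type $i$, for $0\le i\le h$ and $m/2<j\le m$. Its edges are given by rules 1 and 3, with the second index taken cyclically modulo $m/2$. It is attached to a tube by replacing $(0,j-k)\to(0,j)$ with
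$$(0,j-k)\to(0,j)'\to(0,j)\qquad\text{for every }j>m/2.$$

**The two networks** both consist of $z$, a tube with all inputs $0$, and a tube with all inputs $1$. In $\mathcal G$, a reservoir with inputs $0$ is attached to the first tube. In $\mathcal G'$, a reservoir with inputs $1$ is attached to the second.

Both graphs are simple. A tube node that is not spare reaches $z$ in at most $h+1$ steps. Every spare or reservoir node reaches a tube node of type $0$ in at most two steps. Since $z$ points to every other node, both networks are strongly connected with diameter at most $h+4\le D$.

The two networks have the same number of nodes. Since $2\sum_ia_i\le m/2$, this number is at most $(2.5h+3.5)m+1\le n$. The reservoir has $(h+1)m/2$ nodes, so the two averages differ by at least $1/7$.

**Indistinguishability.** Give a node with second index $j$ the *position* $\min\{j,m/2\}$. Every node of position above $m/4$ has standard out-degree. Apart from $z$, its in-neighbors have the same input as itself and positions at most $k$ below its own, and their types are as follows:

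- a node of type $i\ge1$ has one in-neighbor, of type $i-1$;
- a node of type $0$ has one in-neighbor of type $0$ and $a_i$ of each type $i\ge1$.

The following two statements hold for all $t<m/(4k)$.

(A) Every node common to $\mathcal G$ and $\mathcal G'$ has the same $\operatorname{view}_t$ in both.

(B) Among the nodes of both networks with position above $m/4+tk$, $\operatorname{view}_t$ depends only on the type and the input.

Both are clear for $t=0$. Assume that they hold for $t$, with $t+1<m/(4k)$. Then (B) for $t+1$ follows from the description of the in-neighbors above, from (B) for $t$, and from (A) for the hub. A common node has the same in-neighbors in both networks unless it is some $(0,j)$ with $j>m/2$. In the first case (A) for $t+1$ follows from (A) for $t$. In the second case the node has position $m/2>m/4+(t+1)k$, and (B) for $t+1$ applies.

Under Assumption 1, the state of an agent after $t$ rounds is a function of its $\operatorname{view}_t$. So before round $m/(4k)=m/(16q)$, the hub gives the same output in both networks, and it errs by at least $1/14$ in one of them. Declaring $z$ a leader or revealing $|\mathcal V|$ does not affect this argument. By (16), $m/(16q)\ge c\,n^{1-2^{4-D}}/D$. ∎
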